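# Greedy Trees Cannot Fragment Their Data: Universal Consistency of Decision-Tree SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-tree support vector machine (DTSVM) splits a training set by the greedy entropy rule until the nodes hold fewer than $\sigma$ samples, and then trains an SVM on each leaf. Nothing in this rule prevents the leaves from being tiny, and the existing error bound depends on their unknown number $L$. We show that the greedy rule limits $L$ by itself. First, in any fixed dimension, for every distribution and every sample size $n\ge\sigma$, the tree has $L=O(n/\log\log\sigma)$ leaves with high probability. Second, the double logarithm cannot be avoided: on the real line, the tree can have $n/(\log\log n)^{O(1)}$ leaves even when $\sigma=n/2$. Third, we obtain an error bound in which $L$ does not appear. It follows that DTSVM with any fixed RBF kernel and any fixed penalty factor is universally consistent if and only if $\sigma\to\infty$, however slowly. The splitting rule is not modified, the tree and the SVMs use the same labeled data, and the features may be discrete, continuous or singular.

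**Keywords:** decision tree, end-cut preference, generalization error bound, support vector machine, tree decomposition, universal consistency

## 1. Introduction

A common way to apply kernel SVMs to a large data set is to divide the input space into regions and solve a small problem in each. The regions can be chosen in two ways. In the *blind* approach, they do not depend on the training labels. In the *label-driven* approach, they are fitted to the same labeled data as the SVMs.

The blind approach has a developed theory. Learning rates are known for partitions that are fixed or computed from the inputs (Meister and Steinwart, 2016; Thomann et al., 2017; Hamm and Steinwart, 2021). Consistency is known for regions built from a separate sample (Dumpert and Christmann, 2018).

The DTSVM method of Chang et al. (2010) is label-driven. It grows a CART or C4.5 tree and stops at nodes with fewer than $\sigma$ samples, where $\sigma$ is called the *ceiling size*. Its authors reported speedups by factors of thousands with little change in accuracy. They also proved an error bound that contains the term $L\log(dnL^2)/n$, where $d$ is the dimension and $L$ the number of leaves. That bound does not show that the method learns, because $L$ is not under the user's control. The ceiling size limits leaves only from above, and the greedy rule is known to favor splits that detach very few samples. This is the *end-cut preference* (Breiman et al., 1984; Cattaneo et al., 2022). It is conceivable that, whatever the value of $\sigma$, the tree peels the data into pieces too small for any SVM to learn from.

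The theory of greedy trees does not settle this question. One line of work constrains or modifies the partition so that general consistency theorems apply, or so that end cuts are avoided (Gordon and Olshen, 1984; Lugosi and Nobel, 1996; Zheng et al., 2023; Zhang and Luo, 2025). Another keeps the greedy rule, but assumes an additive model or a sufficient decrease in impurity (Chi et al., 2022; Mazumder and Wang, 2023; Klusowski and Tian, 2024; Xu et al., 2026). In these analyses, the size of a tree is typically controlled by an explicit limit on its depth, its leaf sizes or its gains. Without assumptions, greedy trees with majority votes can be inconsistent (Devroye et al., 1996, Chapter 20; Biau et al., 2008).

In this paper, we analyze the unmodified algorithm under an arbitrary distribution. There are three results.

First, the tree cannot fragment the data (Theorem 5). With high probability, the number of splits that gain noticeably less than $\log\log\sigma$ nats is negligible compared with $n/\log\log\sigma$. Hence, with $q$ labels,

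$$L\le(1+o(1))\,\frac{n\log q}{\log\log\sigma}\qquad(\sigma\to\infty),$$

uniformly over all distributions and all $n\ge\sigma$.

Second, this slow decay is a real feature of the algorithm (Theorem 6). One might expect about $n/\sigma$ leaves, but there can be $n/(\log\log n)^{33}$ of them when $n/\sigma=2$.

Third, DTSVM satisfies an error bound governed by $\sigma$ instead of $L$ (Theorem 8). Its error converges to the Bayes error for every distribution exactly when $\sigma\to\infty$ (Theorem 9). As far as we know, this is the first universal consistency theorem for SVMs on a greedy partition fitted to their own training labels.

The source of the double logarithm is classical. On a fresh sample of $m$ points with independent labels, the best split has a gain of about $\log\log m$ (cf. Darling and Erdős, 1956). The difficulty is that a node is not a fresh sample, since its ancestors were chosen by inspecting all of its labels. A union bound over all boxes costs $\log n$, which is far more than we can afford. We therefore rebuild the tree by a procedure that sees only the outermost samples of each node and occasionally receives a short hint. The samples slightly further in remain random. If the tree made many poor splits, these samples would have failed to offer a better split on too many occasions. This is an encoding argument in the general sense of Morin et al. (2017).

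Section 2 recalls the method. Section 3 bounds the size of the tree from above and below, and Section 4 derives the error bound and consistency. We conclude in Section 5. Three proofs are deferred to the appendices.

## 2. The DTSVM Method

This section fixes the algorithm of Chang et al. (2010) and records some elementary facts about it. All logarithms are natural.

### 2.1 The Decision Tree

Let $X_n$ consist of $n$ independent samples from a distribution $\mathcal D$ on $\mathbf R^d\times\{1,\dots,q\}$. For a node $E$, let $|E|$ be its number of samples and $I(E)$ the entropy of their label frequencies. A *split* divides $E$ into two nonempty children $E'=\{x_j<v\}$ and $E''=\{x_j\ge v\}$.

**Definition 1** *The gain of a split is $G=|E|I(E)-|E'|I(E')-|E''|I(E'')$.*

A node is a leaf if it has fewer than $\sigma$ samples or if no split has a positive gain. Otherwise, a split of maximum gain is made. Among such splits we take the smallest $j$, and then the smallest $|E'|$. The threshold $v$ may be any value that produces the chosen division. Note that raising $\sigma$ only prunes the tree.

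Writing $\mathrm{KL}$ for the Kullback–Leibler divergence between label frequencies, we have

$$G=|E'|\,\mathrm{KL}(E'\|E)+|E''|\,\mathrm{KL}(E''\|E).\tag{1}$$

The gains also telescope, so that

$$\sum_{\text{splits of the tree}}G\le nI(X_n)\le n\log q.\tag{2}$$

The next lemma disposes of nodes that are nearly homogeneous. Its convexity step is the boundary-point property of Fayyad and Irani (1992).

**Lemma 2** *If all but $k$ samples of a node have the same label, then the subtree rooted at that node contains at most $2dk$ splits.*

**Proof** Let $y$ be the common label, and call the other samples exceptional. Consider a split on feature $j$ in the subtree. Let $B'$ be the set of samples that maximize $x_j$ in the left child, and $B''$ the set of samples that minimize $x_j$ in the right child. We claim that $B'\cup B''$ contains an exceptional sample.

Suppose not. Regard the gain as a function of the real number $s\in[-|B'|,|B''|]$ of $y$-samples moved from right to left. A child with $a$ samples of label $y$ and $u$ exceptional samples contributes $a\log a-(a+u)\log(a+u)$ plus a constant. This is convex in $a$, and strictly convex if $u>0$. The node being split is heterogeneous, so $u>0$ in at least one child. Hence the gain is strictly larger at an endpoint than at $s=0$. But an endpoint is either another split or a trivial division with gain zero, which is a contradiction.

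Thus every split makes some exceptional sample attain the maximum (or minimum) of a feature in its node, when it did not do so before. A sample keeps this status in all later nodes, so it can be charged at most $2d$ times. ■

### 2.2 The Local SVMs

Whenever SVMs are involved, we take the labels to be $\pm1$. Let $\Phi$ be a measurable map from $\mathbf R^d$ to a separable Hilbert space $\mathbf H$ with $\|\Phi(\mathbf x)\|\le1$. The main example is the RBF kernel $\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle=e^{-\gamma\|\mathbf x-\mathbf x'\|^2}$.

Given a penalty factor $C>0$, the local SVM on leaf $E_i$ is a minimizer $(w_i,b_i)$ of

$$\tfrac12\|w\|^2+C\sum_{(\mathbf x,y)\in E_i}\bigl(1-y(\langle w,\Phi(\mathbf x)\rangle+b)\bigr)_+ .\tag{3}$$

On a homogeneous leaf, we take $w_i=0$ and let $b_i$ be the common label, which also minimizes (3). Put $\hat f(\mathbf x)=\langle w_i,\Phi(\mathbf x)\rangle+b_i$ when $\mathbf x$ reaches leaf $i$. The DTSVM classifier is the sign of $\hat f$.

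## 3. The Size of the Tree

We first prove the upper bound on the number of leaves, and then show that its form is necessary.

### 3.1 An Upper Bound

Fix $d$, $q$ and $\delta\in(0,1)$. In this subsection and in Appendix A, $\sigma$ is sufficiently large in terms of these three quantities, and asymptotic notation refers to $\sigma\to\infty$. Put

$$g=(1-\delta)\log\log\sigma,\qquad \lambda=\lceil(\log\sigma)^{\delta/12}\rceil,\qquad \theta=(\log\sigma)^{-1+\delta/2}.$$

A *scale* is a power of two $K\in[\sigma^{1/8},\sigma^{1/4}]$. With each scale we associate

$$h=K\lambda^2,\qquad W=K\lambda^4 .$$

A node is *mixed* if its most frequent label has frequency at most $1-1/\lambda$.

For the analysis only, attach an independent uniform variable to each sample, and use it to break ties in every feature. We regard this variable as part of the sample's value. Each feature then defines an ascending order and its reverse. We call these $2d$ orders *faces*. The *rank* of a sample at a face of a node is its position among the samples of that node. Ranks never increase from a node to its child.

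The *size* of a split is the number of samples in its smaller child, taken to be the left child in case of equality. A split of size $s$ *detaches* the samples of ranks $1,\dots,s$ at one face, which we call the face of the split.

Consider a procedure that knows all the labels, but initially none of the values. It maintains a partition of the sample indices into nodes. It may detach revealed samples from a node, and it may make two kinds of query at a node.

- (Q1) Given a face and a number $s$, reveal the indices and values of the first $s$ samples.
- (Q2) Given a feature and a number $s$, reveal the index and value of the $s$-th sample in ascending order, and the indices of the samples before it. The node is then divided after that sample.

Samples whose values have not been revealed are *hidden*. The following lemma is the principle behind the statistically equivalent blocks of Tukey (1947).

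**Lemma 3** *Suppose that every action is determined by the labels and the earlier answers. Then, conditionally on the labels and all answers so far, the hidden samples are independent. Moreover, hidden samples with the same label in the same node have the same distribution.*

**Proof** This is true before the first query. Fix the values revealed by an answer. The event that this answer is given is then an intersection of conditions on individual hidden samples. For (Q1), each sample of the node that remains hidden must follow the $s$-th sample. For (Q2), each must precede or follow the $s$-th sample, according to the child it joins. Conditioning a product measure on such an event gives a product measure, and samples that end in the same node are subject to the same condition. ■

A *probe* is a query (Q1) with $s=W$. To describe its outcomes, suppose that the face is the ascending order of feature $j$; the descending case is symmetric. Let $U(t)$ be the number of samples of the node with $x_j\le t$.

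- The probe raises an *alarm* if, for some $t$ with $0<U(t)<W$, the split between $\{x_j\le t\}$ and $\{x_j>t\}$ has a gain greater than $g$.
- The probe is *informative* if $h\le U(t)\le W/4$ for some $t$.

Both events are determined by the labels and the answer. The second notion is needed only because features may have ties.

**Lemma 4** *Consider a mixed node with at least $\sigma$ samples and fixed labels. Suppose that at most $4dK$ samples have fixed values, and that the others are independent and identically distributed within each label. Then a probe at any face satisfies*

$$\Pr[\text{alarm}]\ge\theta\qquad\text{or}\qquad\Pr[\text{informative}]\le10/h .$$

The proof is a moderate deviation estimate, which we give in Appendix A. Lemma 4 says that hidden samples have a definite chance of offering a split with a gain above $g$, whatever their distribution, unless ties leave no place to split. We can now state the main theorem.

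**Theorem 5** *For all $d$, $q$ and $\delta\in(0,1)$, there is a $\sigma_*$ with the following property. Let $n\ge\sigma\ge\sigma_*$, and let $\mathcal D$ be any distribution on $\mathbf R^d\times\{1,\dots,q\}$. With probability at least $1-e^{-n/\sqrt\sigma}$, at most $n/(\log\sigma)^{\delta/13}$ splits of the tree have a gain of $(1-\delta)\log\log\sigma$ or less. On this event,*

$$L\le1+\frac{n\,I(X_n)}{(1-\delta)\log\log\sigma}+\frac{n}{(\log\sigma)^{\delta/13}} .$$

**Proof** The bound on $L$ follows from the first assertion and (2). We prove the first assertion in six steps.

*Step 1: Reduction to one face.* Call a split *major* if its size is at least $\sigma$, and *minor* otherwise. The major splits number at most $n/\sigma-1$, because $k$ of them produce $k+1$ disjoint nodes with at least $\sigma$ samples each. Applying Lemma 2 to the maximal nodes that are not mixed shows that at most $2dn/\lambda$ splits occur at nodes that are not mixed.

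Given a face $e^*$, a *target* is a minor split at a mixed node that has face $e^*$ and gain at most $g$. Let $\mathcal B$ be the event that some face has at least $n/\lambda$ targets. Outside $\mathcal B$, the splits with gain at most $g$ number at most

$$(4d+1)n/\lambda\le n/(\log\sigma)^{\delta/13}.$$

It therefore suffices to show that $\Pr[\mathcal B]\le e^{-n/\sqrt\sigma}$.

*Step 2: Chains, rounds and hints.* A *chain* starts at the root or at a child of a major split. It follows the larger child through minor splits, and ends at a leaf or at a node that has a major split. There are at most $2n/\sigma$ chains. Each minor split detaches a leaf, so the sizes of the minor splits sum to at most $n$.

Let $L_K$ be the number of minor splits of size greater than $K$. The powers of two below a number $s$ sum to less than $2s$, so $\sum_KKL_K\le2n$. There are at least $(\log\sigma)/8$ scales. Hence some scale satisfies

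$$L_K\le l:=\frac{16\,n}{K\log\sigma}.\tag{4}$$

For such a scale, divide the minor splits of each chain into consecutive *rounds*. A round ends as soon as it has detached at least $K$ samples, or when the chain ends. Each round contains at most $K$ splits, and only its last split can have size greater than $K$. There are at most $n/K+2n/\sigma\le2n/K$ rounds. We number them by visiting the chains in preorder.

If a round ends with a split of size $s>K$ at face $e$, we give it the *hint* $(e,a)$, where $a=\lceil s/K\rceil$. The numbers $a$ sum to at most $2n/K$. A hint gives neither the exact size of the split nor the exact time at which it occurs. This economy is what makes the next count small enough.

*Step 3: Codes.* A *code* of scale $K$ consists of the following data, subject to the numerical bounds of Step 2.

1. The binary tree formed by the chains, and the feature of each major split. For each chain, the code also records its number of minor splits and the number of samples in the leaves that it detaches or ends in. These data determine how many samples go left at each major split.
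2. The set of at most $l$ rounds that have hints, together with the hints.
3. A face $e^*$ and a residue $o$ modulo $W$.

With $c\le2n/\sigma$ chains, item 1 has at most $(2d)^c\binom{n+c}{c}^2$ possibilities. Summed over $c$, this is at most $\exp(6(n/\sigma)\log\sigma)$.

Item 2 is determined by the faces and by two subsets of $\{1,\dots,\lfloor2n/K\rfloor\}$ with at most $l$ elements each. These are the rounds that have hints and the partial sums of the numbers $a$. The number of possibilities is thus at most

$$(2d)^l\Bigl(\frac{2en}{Kl}\Bigr)^{2l}\le(\log\sigma)^{3l}.$$

Item 3 has at most $\sigma$ possibilities. Since $K\le\sigma^{1/4}$ and $n\ge\sigma$, the number of codes of scale $K$ is at most

$$\exp\Bigl(\frac{50\,n\log\log\sigma}{K\log\sigma}\Bigr).\tag{5}$$

*Step 4: Replaying a code.* Every fixed code defines a procedure of the kind considered in Lemma 3, which we call its *replay*. The replay visits the chains in preorder and performs the major splits by (Q2). In each chain it makes the prescribed number of splits, grouped into rounds by the rule of Step 2, as follows.

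- At the start of a round, it reveals the first $2K$ samples at every face. If the round has the hint $(e,a)$, it also reveals the first $(a+1)K$ samples at $e$.
- The *candidates* are the splits of size at most $K$ and, if there is a hint, the splits of size at most $aK$ at $e$. Before any split of the round, fewer than $K$ samples have been detached in that round. The candidates and their gains are therefore known. The replay selects the best candidate, using the tie rule of Section 2.1.
- It numbers, from 1 in each chain, the selected splits that occur at mixed nodes and have face $e^*$ and gain at most $g$. Before executing number $i$, it probes the face $e^*$ if $i>W$, $i\equiv o\pmod W$, and at most $4dK$ samples of the current node are revealed.

The replay halts if it is asked to split a node with fewer than $\sigma$ samples, or if an instruction cannot be carried out. It makes at most $n$ splits, and hence at most $n/W$ probes.

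Say that the code *succeeds* if no probe raises an alarm and at least $n/(2\lambda W)$ probes are informative. Let $Z$ start at 1. After each probe, set $Z$ to zero if there is an alarm, and otherwise multiply it by $1+\theta$ if the probe is informative. By Lemma 3, the hypotheses of Lemma 4 hold conditionally on the past at every probe. The conditional expectation of the multiplier is therefore at most

$$1-\Pr[\text{alarm}]+\theta\Pr[\text{informative}]\le1+10\theta/h .$$

So the final value of $Z$ has expectation at most $\exp(10\theta n/(hW))$. Markov's inequality and $\log(1+\theta)\ge\theta/2$ give

$$\Pr[\text{the code succeeds}]\le\exp\Bigl(\frac{10\theta n}{hW}-\frac{\theta n}{4\lambda W}\Bigr)\le\exp\Bigl(-\frac{\theta n}{5K\lambda^5}\Bigr)\le\exp\Bigl(-\frac{n(\log\sigma)^{\delta/12}}{160\,K\log\sigma}\Bigr).\tag{6}$$

*Step 5: On $\mathcal B$, some code succeeds.* Choose a face $e^*$ with at least $n/\lambda$ targets and a scale that satisfies (4). Take items 1 and 2 from the actual tree. At every step, the actual split is a candidate. Since it is the best of all splits, it is also the best candidate. The replay thus reproduces the tree, and the splits that it numbers are the targets. No probe raises an alarm, because no split at the node of a target has a gain above $g$.

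It remains to choose $o$. Call target $i$ of a chain *usable* if three conditions hold:

- (a) $i>W$, and the chain contains target $i+h-1$;
- (b) the round that contains target $i$ has no hint;
- (c) the splits of the chain from target $i$ through target $i+h-1$ detach at most $W/4$ samples in total.

Condition (a) excludes at most $2(W+h)n/\sigma$ targets, and (b) excludes at most $Kl=16n/\log\sigma$. Each split belongs to at most $h$ of the stretches in (c), so (c) excludes at most $4hn/W=4n/\lambda^2$ more. All three numbers are $o(n/\lambda)$. Hence at least $n/(2\lambda)$ targets are usable, and some residue $o$ contains at least $n/(2\lambda W)$ of them. We claim that each of these receives an informative probe.

To see that the probe takes place, consider the revealed samples in the current node.

- None comes from an earlier probe. Such a sample had rank at most $W$ at $e^*$. At least $W$ targets have been executed since, and each either detached it or lowered its rank.
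- A sample revealed because of a hint $(e,a)$ had rank at most $(a+1)K$ at $e$. By (b) that round is over, and its last split detached more than $(a-1)K$ samples at $e$. The rank is now below $2K$.
- Every other revealed sample had rank at most $2K$ at some face when it was revealed. In the case of (Q2), it had rank 1 at the descending face of the left child.

Thus each revealed sample has rank at most $2K$ at one of the $2d$ faces. There are at most $4dK$ of them, so the probe takes place.

To see that it is informative, suppose that $e^*$ is the ascending order of feature $j$. Let $t$ be the largest value of $x_j$ detached by target $i+h-1$. All samples detached by targets $i,\dots,i+h-1$ have $x_j\le t$, so $U(t)\ge h$. After these targets, no sample with $x_j\le t$ remains, so $U(t)\le W/4$ by (c). The code therefore succeeds.

*Step 6: The union bound.* The product of (5) and (6) is at most $\exp(-n/(K\log\sigma))$, and there are at most $\log\sigma$ scales. Hence

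$$\Pr[\mathcal B]\le(\log\sigma)\exp\Bigl(-\frac{n}{\sigma^{1/4}\log\sigma}\Bigr)\le e^{-n/\sqrt\sigma}.\qquad■$$

### 3.2 A Lower Bound

Theorem 5 allows far more than $n/\sigma$ leaves. The next theorem shows that it has to.

**Theorem 6** *For every large $n$, there is a distribution on $\mathbf R\times\{-1,1\}$ for which, with probability tending to one as $n\to\infty$, the tree has at least $n/(\log\log n)^{33}$ leaves for every ceiling size $\sigma\le n/2$.*

The proof is in Appendix B. The obvious construction uses narrow stripes of alternating labels, but it breaks down whenever a stripe happens to receive few samples, since a much larger split then wins. We instead place a signal at many scales, with slightly stronger signals at the smaller scales. When one group of scales fails, the next group almost always takes over.

Together, Theorems 5 and 6 locate the ceiling size that guarantees $\mathrm E L\le\varepsilon n$ for all distributions and all $n\ge\sigma$. For fixed $d$ and $q\ge2$, it is $\exp\exp(\varepsilon^{-\Theta(1)})$.

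### 3.3 Further Discussion

The threshold $\sigma_*$ must depend on $d$. Let $d=n^3$, let $\mathbf x$ be uniform on the coordinate unit vectors, and let the labels be fair coins. With high probability, every split detaches one sample, and $\sigma=2n/3$ gives more than $n/3$ leaves.

The argument also covers the Gini criterion with two labels. That criterion maximizes $\Gamma=|E'|(p'-p)^2+|E''|(p''-p)^2$, where $p,p',p''$ are the frequencies of one label in $E,E',E''$. By (1), Pinsker's inequality and the $\chi^2$ bound on the divergence,

$$2\Gamma\le G\le\Gamma/(p(1-p)).$$

Lemma 2 holds by the same convexity argument. So nodes with $\min(p,1-p)<g^{-1/2}$ account for at most $2dn/\sqrt g$ splits. Every other node is mixed, and if its chosen split has $G\le\sqrt g$, then all its splits have $G\le g$. Steps 2 to 6 apply when targets are defined by these two conditions and the replay maximizes $\Gamma$. With (2), this gives $L=O(dn/\sqrt{\log\log\sigma})$.

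## 4. Generalization Error Bounds and Consistency

We now turn the bound on $L$ into statements about the classifier. Define the clipped hinge loss $\ell(z)=\min(2,(1-z)_+)$. For a function $f$, let

$$R(f)=\mathrm E\,\ell(yf(\mathbf x)),\qquad R_n(f)=\frac1n\sum_{(\mathbf x,y)\in X_n}\ell(yf(\mathbf x)).$$

Let $\mathit{err}(f)$ be the error probability of the sign of $f$, and let $\mathit{err}^*$ be the Bayes error. Write $\bar f$ for $f$ clipped to $[-1,1]$, and $f^*$ for the Bayes classifier. Then

$$R(f)-2\,\mathit{err}^*=\mathrm E\bigl[\,|\mathrm E[y\mid\mathbf x]|\cdot|\bar f(\mathbf x)-f^*(\mathbf x)|\,\bigr]\ge\mathit{err}(f)-\mathit{err}^*,\tag{7}$$

which is the inequality of Zhang (2004).

For $\tau>0$, let $r(\tau)$ be the least rank of an orthogonal projection $\Pi$ on $\mathbf H$ such that

$$\mathrm E\|\Phi(\mathbf x)-\Pi\Phi(\mathbf x)\|^2\le\tau^2 .$$

It is finite for every distribution, by dominated convergence.

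### 4.1 A Bound in Terms of the Ceiling Size

Since $\sigma$ may be much smaller than $\log n$, we need a uniform bound that depends on $L$ and $n$ only through their ratio. The next lemma provides one. Its proof uses standard tools and is given in Appendix C.

**Lemma 7** *Let $1/n\le\alpha\le1$ and $\tau>0$. Let $\mathcal F$ be the class of functions that equal $\langle w_i,\Phi(\mathbf x)\rangle+b_i$ on leaf $i$ of some axis-parallel tree with at most $\alpha n$ leaves, where $\sum_i\|w_i\|^2\le2Cn$. With probability at least $1-2e^{-\alpha n}$,*

$$\sup_{f\in\mathcal F}|R(f)-R_n(f)|\le\Delta(\alpha,\tau):=c\Bigl(\tau+\sqrt{(r(\tau)+1)\,\alpha\log(e/\alpha)}\Bigr),$$

*where $c$ depends only on $d$ and $C$.*

Combining this lemma with Theorem 5 removes the number of leaves from the error bound.

**Theorem 8** *There is a $\sigma_*$, depending only on $d$, with the following property. Let $n\ge\sigma\ge\sigma_*$, $\tau>0$ and $\alpha=1/\log\log\sigma$. For every distribution, with probability at least $1-3e^{-n/\sqrt\sigma}$, we have $|R(\hat f)-R_n(\hat f)|\le\Delta(\alpha,\tau)$ and*

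$$R(\hat f)\le\inf_{w,b}\Bigl\{\frac1n\sum_{(\mathbf x,y)\in X_n}\bigl(1-y(\langle w,\Phi(\mathbf x)\rangle+b)\bigr)_++\frac{\alpha\|w\|^2}{2C}\Bigr\}+\Delta(\alpha,\tau).\tag{8}$$

**Proof** Apply Theorem 5 with $q=2$ and $\delta=1/4$. Since $\frac43\log2<1$, it gives $L\le\alpha n$ for large $\sigma$. Comparing (3) with its value at $(0,0)$ shows that $\|w_i\|^2\le2C|E_i|$. Hence $\hat f\in\mathcal F$, and Lemma 7 gives the first assertion.

Next, compare (3) with its value at any $(w,b)$, and sum over the leaves. This shows that $R_n(\hat f)$ is at most the average hinge loss of $(w,b)$ plus $L\|w\|^2/(2Cn)$, which proves (8). ■

The infimum in (8) is the optimal value of a single global SVM trained on all the data. The theorem therefore compares the decomposed classifier with a global one, however poorly the greedy splits suit the distribution.

For the RBF kernel on $[0,1]^d$, the term $\Delta$ is also free of the distribution. Truncating the Taylor expansion of $e^{2\gamma\langle\mathbf x,\mathbf x'\rangle}$ at degree $k$ gives a projection of rank at most $(k+1)^d$. Its squared error is at most $(2\gamma d)^{k+1}/(k+1)!$. Thus $r(\tau)=O(\log^d(1/\tau))$, and $\tau=\sqrt\alpha$ gives

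$$\Delta=(\log\log\sigma)^{-1/2+o(1)} .$$

Lemma 7 with $\Phi=0$ gives the same bound on the gap between the training and test errors of an ordinary entropy tree with majority votes.

### 4.2 Universal Consistency

We now let the ceiling size $\sigma_n$ depend on $n$, and write $\hat f_n$ for the resulting function.

**Theorem 9** *Fix $d$, an RBF kernel with any $\gamma>0$, and any $C>0$. If $\sigma_n\to\infty$, then $\mathit{err}(\hat f_n)\to\mathit{err}^*$ almost surely, for every distribution on $\mathbf R^d\times\{-1,1\}$. If $\sigma_n\not\to\infty$, then there is a distribution for which $\mathrm E\,\mathit{err}(\hat f_n)\not\to\mathit{err}^*$.*

**Proof** Suppose that $\sigma_n\to\infty$. Raising the ceiling size only prunes the tree. The proof of Theorem 8 therefore gives (8) with $\alpha_n=1/\log\log\min(\sigma_n,n)$, and $\alpha_n\to0$. For large $n$, the failure probability is at most $3e^{-\sqrt n}$, which is summable.

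Fix $\tau>0$. The functions $\langle w,\Phi(\cdot)\rangle$ are dense in $L^1(\mu)$ for every probability measure $\mu$ on $\mathbf R^d$ (Steinwart and Christmann, 2008, Theorem 4.63). Choose one within $L^1$ distance $\tau$ of $f^*$, so that its expected hinge loss is at most $2\,\mathit{err}^*+\tau$. By (8), the Borel–Cantelli lemma and the strong law of large numbers, almost surely

$$\limsup_nR(\hat f_n)\le2\,\mathit{err}^*+(1+c)\tau .$$

Letting $\tau\to0$ along a sequence and using (7) proves the first assertion.

Now suppose that $\sigma_n\le s$ along a subsequence. Let $x_1$ be uniform on $[0,1]$, let the other features be zero, and let $y$ be independent of $\mathbf x$ with $\Pr[y=-1]=1/3$. Consider a gap between consecutive samples such that the $s$ nearest samples on each side have label $-1$. A leaf that meets this gap contains one of its endpoints. If the leaf also contained a positive sample, it would have more than $s$ samples and a split of positive gain, which is impossible.

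Every such gap is therefore classified as $-1$. The expected total length of these gaps tends to $3^{-2s}$. Along the subsequence, the expected excess error is thus at least $3^{-2s-1}-o(1)$. ■

When the features have no ties, every heterogeneous leaf has fewer than $\sigma_n$ samples. Universal consistency then costs at most $n\sigma_n$ kernel evaluations in training and $\sigma_n$ per prediction, where $\sigma_n$ may grow as slowly as we please.

## 5. Conclusion

We have shown that a ceiling size, which limits leaves only from above, also forces their average size to grow under the greedy entropy rule. This holds for every distribution, and it makes DTSVM universally consistent under the weakest possible condition on $\sigma$.

The bounds are asymptotic and give no numerical guarantee at a value such as $\sigma=1{,}500$. Theorem 6 shows that a substantially faster bound on the number of leaves requires assumptions on the distribution. We have not determined the exact power of $\log\log\sigma$ in the worst case; our results place it between 1 and 33.

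## Appendix A. Proof of Lemma 4

Let $\nu(t)=\mathrm E\,U(t)$. The number of samples in any fixed set is a sum of independent indicators, so its variance is at most its mean.

First suppose that no $t$ has $\nu(t)\in[h/2,W/2]$. Let $T_1$ be the union of the half-lines $(-\infty,t]$ with $\nu(t)<h/2$, and let $T_2$ be the intersection of those with $\nu(t)>W/2$. The expected number of samples with $x_j\in T_1$ is at most $h/2$, and the expected number with $x_j\in T_2$ is at least $W/2$. An informative probe requires at least $h$ samples in $T_1$ or at most $W/4$ samples in $T_2$. By Chebyshev's inequality, this has probability at most $2/h+8/W\le10/h$.

Otherwise, fix a $t$ with $\nu=\nu(t)\in[h/2,W/2]$, and note that $\nu\ge\sigma^{1/8}$. Write $U=U(t)$. Let $U_y$ be the number of these samples that have label $y$, let $\nu_y=\mathrm E\,U_y$, and let $p_y$ be the frequency of $y$ in the node. Except with probability $\nu^{-1/3}$, we have

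$$|U-\nu|\le\nu^{2/3},\tag{9}$$

and in particular $0<U<W$. By (1), the data processing inequality and Pinsker's inequality, the gain of the split at $t$ satisfies

$$G\ge U\,\mathrm{kl}(U_y/U\,\|\,p_y)\ge2(U_y-p_yU)^2/U\tag{10}$$

for every $y$, where $\mathrm{kl}$ is the divergence between Bernoulli distributions. We distinguish two cases.

*Case 1: $|\nu_y-p_y\nu|>\nu^{2/3}$ for some $y$.* The variable $U_y-p_yU$ has variance at most $\nu$. Its absolute value is therefore at least $\nu^{2/3}/2$, except with probability $4\nu^{-1/3}$. By (9) and (10), we have $G\ge\nu^{1/3}/4>g$ with probability $1-o(1)\ge\theta$.

*Case 2: $|\nu_y-p_y\nu|\le\nu^{2/3}$ for all $y$.* The variables $U_y$ are independent, and each is a binomial variable plus a constant of at most $4dK\le8d\nu/\lambda^2$. If $p_y\ge\lambda^{-2}$, the binomial variable has at least $\sigma/\lambda^2-4dK$ trials and mean at most $W$. Its success probability is then $o(1)$, so that

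$$\mathrm{Var}\,U_y\ge(1-o(1))\,p_y\nu-O(\nu/\lambda^2).$$

The same inequality is trivial if $p_y<\lambda^{-2}$.

Let $y$ be the most frequent label, and put $p=p_y$. Since the node is mixed and $p\ge1/q$, both $p$ and $1-p$ are at least $1/\lambda$. The variable $S=U_y-pU$ has variance

$$(1-p)^2\,\mathrm{Var}\,U_y+p^2\sum_{y'\ne y}\mathrm{Var}\,U_{y'}\ \ge\ v,$$

for some $v=(1-o(1))\,p(1-p)\nu\ge\sigma^{1/8}$.

Put $z=\sqrt{2(1+\delta/4)g}$. The variable $S-\mathrm ES$ is a sum of independent terms bounded by 1. The Berry–Esseen theorem therefore approximates its distribution function by the normal one with error $O(v^{-1/2})$. Using the tail on the side of $\mathrm ES$, we obtain

$$\Pr[\,|S|\ge z\sqrt v\,]\ge\frac{e^{-z^2/2}}{3z}-O(\sigma^{-1/16})\ge2\theta .$$

The last step uses $(1+\delta/4)(1-\delta)\le1-3\delta/4$. Hence this event and (9) hold together with probability at least $\theta$.

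When they do, $|U_y/U-p|\ge\eta:=z\sqrt v/U$, and $\eta=o(p(1-p))$. The function $\mathrm{kl}(\cdot\,\|\,p)$ increases away from $p$, and $\mathrm{kl}(p\pm\eta\,\|\,p)=(1+o(1))\eta^2/(2p(1-p))$. By (10),

$$G\ge(1-o(1))\frac{z^2v}{2Up(1-p)}=(1-o(1))(1+\delta/4)\,g>g .$$

So the probe raises an alarm with probability at least $\theta$. ■

## Appendix B. Proof of Theorem 6

The notation in this appendix is local, and asymptotic notation refers to $n\to\infty$. Put

$$g=\log\log n,\qquad\varepsilon=g^{-2},\qquad\Lambda=g^{16},\qquad N=\lfloor n/4\rfloor,\qquad H_i=\Lambda^{2^{i+1}} .$$

Let $J$ be the largest integer with $H_J\le\sqrt N$. Then $N<H_J^4$ and $J+1\le1.5g$. For $0\le i\le J+1$, put $A_i=10g(J+1-i)$, so that $A_i\le15g^2$.

**The signal.** Let $\psi(u)=\min(\sqrt u,u/\varepsilon)$ on $[0,1]$. Let $\phi$ be the function of period 2 that equals $1-\psi(1-s)$ on $[0,1]$ and $\psi(2-s)$ on $[1,2]$. The function $\psi$ is increasing and subadditive, and $\phi$ reverses direction at each integer. Hence

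$$|\phi(s+u)-\phi(s)|\le\min(1,\sqrt u,u/\varepsilon)\qquad(u>0).\tag{11}$$

Conversely, for every $s$ there is a $u\in[\varepsilon^2,2]$ with

$$|\phi(s+u)-\phi(s)|\ge(1-2\varepsilon)\sqrt u .\tag{12}$$

To see this, let $s+u$ be the next integer after $s$ if it is at distance at least $\varepsilon^2$, and the integer after that otherwise.

Let *stage* $i$ consist of the integers $j$ with $2^i\le j<2^{i+1}$, and define

$$F(x)=\sum_{i=0}^{J}\ \sum_{j\in\text{stage }i}A_i\,\Lambda^{j/2}\,\phi(x/\Lambda^j).$$

By (11), $F$ has Lipschitz constant $O(g^{-4})$. Also by (11), term $j$ contributes at most

$$A_i\min\Bigl(\sqrt{\Lambda^j/t},\ 1,\ \varepsilon^{-1}\sqrt{t/\Lambda^j}\Bigr)$$

to the quantity $D(x,t)=|F(x+t)-F(x)|/\sqrt t$. Leaving out the integer $j$ nearest to $\log_\Lambda t$, these contributions sum to $O(A_0\varepsilon^{-1}\Lambda^{-1/4})=O(1)$. Together with (12), this gives two properties.

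- (P1) We always have $D(x,t)\le A_0+O(1)$. If $t>H_i$, then $D(x,t)\le A_{i+1}+O(1)$.
- (P2) For every integer $x$ and every $j$ in stage $i$, there is an integer $t_j\in[\varepsilon^2\Lambda^j,3\Lambda^j]$ with $D(x,t_j)\ge A_i-O(1)$.

For each $x$, fix such integers $t_j$. They satisfy $g^{12}\le t_j\le\sqrt N$ and $t_{j+1}\ge4t_j$.

**The distribution.** Give each $x\in\{1,\dots,N\}$ probability $1/n$, with $\mathrm E[y\mid x]=F(x)-F(x-1)$. Put the remaining mass at $N+1$, with a fair label.

For an integer interval $(x,x+t]\subseteq(0,N]$, let $M$ be its number of samples and $S$ the sum of their labels. Its *deviation* is

$$\max\bigl(|M-t|,\ |S-F(x+t)+F(x)|\bigr).$$

Call the interval *typical* if its deviation is at most $g\sqrt t$. For $0\le x\le N-\sqrt N$, say that stage $i$ *fails at* $x$ if none of the intervals $(x,x+t_j]$ with $j$ in stage $i$ is typical.

**Four likely events.** We claim that the following hold with probability $1-o(1)$.

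- (E1) The point $N+1$ carries at least $n/2$ samples. For every $0\le x\le N$, the labels of the samples beyond $x$ have a sum of absolute value at most $\sqrt{gn/2}$.
- (E2) The intervals that are longer than $H_0$ and not typical cover $o(N)$ integers.
- (E3) $\sum_{i<J}H_{i+1}\cdot\#\{x:\text{stage }i\text{ fails at }x\}=o(N)$.
- (E4) Stage $J$ fails nowhere.

Event (E1) follows from $\max|F|=o(\sqrt n)$ and the Dvoretzky–Kiefer–Wolfowitz inequality, applied to the variable $yx$.

The other events concern only the samples in $(0,N]$. For them, we may let the sample size be Poisson with mean $n$. Indeed, for a configuration with $k$ samples in $(0,N]$, the ratio of its true probability to its Poisson probability is

$$\Pr[\mathrm{Poi}(n-N)=n-k]\,/\,\Pr[\mathrm{Poi}(n)=n]=O(1).$$

In the Poisson model, disjoint intervals are independent. Each of the two centered quantities $Y$ that define the deviation satisfies $\mathrm Ee^{aY}\le e^{ta^2}$ for $|a|\le1$.

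For (E2), suppose that an integer $z$ lies in an atypical interval of length in $(2^s,2^{s+1}]$, where $2^{s+1}>H_0$. Divide the interval at $z$. One of the two parts has deviation above $g2^{s/2}/2$. By Doob's maximal inequality, the probability of this is at most $8e^{-g^2/32}$. There are $O(e^g)$ values of $s$, so $z$ is covered with probability $o(1)$. Markov's inequality gives (E2).

For (E3) and (E4), fix $x$ and a stage $i$. The points $x$ and $x+t_j$, for $j$ in the stage, delimit $2^i$ disjoint blocks. Let $\xi_j$ be the deviation of the block that ends at $x+t_j$, divided by $\sqrt{t_j}$. The $\xi_j$ are independent, and $\mathrm Ee^{g\xi_j/4}\le4e^{g^2/16}$. Deviations are subadditive and $t_{j+1}\ge4t_j$, so a failure implies that $2\sum_j\xi_j>g2^i$. Therefore

$$\Pr[\text{stage }i\text{ fails at }x]\le\bigl(4e^{-g^2/16}\bigr)^{2^i}.$$

Now $H_{i+1}=(\Lambda^4)^{2^i}$, $N<(\Lambda^8)^{2^J}$ and $\Lambda^8e^{-g^2/16}\to0$. Markov's inequality gives (E3) and (E4).

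**The tree.** Assume that (E1) to (E4) hold. A node with $m$ samples and label sum $S'$ has $mI=m\log2-m\,\kappa(S'/m)$, where

$$\kappa(u)=\tfrac12\bigl[(1+u)\log(1+u)+(1-u)\log(1-u)\bigr],\qquad\tfrac12u^2\le\kappa(u)\le\tfrac12u^2(1+u^2).$$

Consider the node formed by all samples beyond $x$, and the split that removes $(x,x+t]$. By (E1), the term $m\,\kappa(S'/m)$ lies in $[0,g]$ for both this node and its right child. So the gain satisfies $|G-M\kappa(S/M)|\le g$.

If the interval is typical and $t\ge g^{12}$, then $M=t(1+O(g^{-5}))$, $|S|=O(g^2\sqrt t)$ and $S/M=O(g^{-4})$. It follows that

$$\bigl|\sqrt{2G}-D(x,t)\bigr|\le g+\sqrt{2g}+o(1)\le2g .\tag{13}$$

Follow the nodes that contain $N+1$. Each has at least $\sigma$ samples, and their splits remove consecutive intervals $(x,x+t]$, starting from $x=0$. Suppose that $x\le N-\sqrt N$ and that stage $i$ does not fail at $x$. By (P2) and (13), the best split has $\sqrt{2G}\ge A_i-3g>0$, so the node is split. By (P1) and (13), a typical interval longer than $H_i$ gives

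$$\sqrt{2G}\le A_{i+1}+3g<A_i-3g,$$

so it is not the interval removed.

By (E4), the process continues until $x>N-\sqrt N$, and every typical interval removed up to then has length at most $H_J$. If such an interval has length in $(H_i,H_{i+1}]$, then stage $i$ fails at its starting point. By (E2) and (E3), the removed intervals longer than $H_0$ have total length $o(N)$. Hence at least $(1-o(1))N/H_0\ge n/g^{33}$ intervals are removed, and each contains a leaf. ■

## Appendix C. Proof of Lemma 7

Let $L=\lfloor\alpha n\rfloor\ge\alpha n/2$ and $r=r(\tau)$. Let $\Pi$ be the corresponding projection, and put $\Psi=\Phi-\Pi\Phi$. Implied constants depend only on $d$ and $C$.

By symmetrization, the expectations of $\sup(R-R_n)$ and $\sup(R_n-R)$ are each at most twice

$$\rho=\mathrm E\sup_{f\in\mathcal F}\frac1n\sum_{k=1}^n\epsilon_k\,\ell(y_kf(\mathbf x_k)),$$

where the $\epsilon_k$ are independent random signs. We bound $\rho$ by first conditioning on the sample.

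The way in which a tree partitions the sample is determined by its shape, the features of its splits and the number of samples in each leaf. There are thus at most

$$(4d)^L\binom{n+L}{L}=\exp\bigl(O(L\log(e/\alpha))\bigr)$$

partitions.

We may assume that $|b_i|\le\|w_i\|+1$, because moving $b_i$ into this range does not change the loss. The vectors $u_i=(\Pi w_i,b_i)\in\mathbf R^{r+1}$ then satisfy $\sum_i\|u_i\|^2\le(6C+2)n$. Round their coordinates toward zero to multiples of $\alpha/\sqrt{r+1}$. This changes $f$ by at most $\sqrt2\,\alpha$.

The rounded vectors are described by an integer vector of dimension $D=L(r+1)$. By the Cauchy–Schwarz inequality, its $\ell_1$ norm is at most $BD$, where $B=O(\alpha^{-3/2})$. There are at most $(2e(1+B))^D$ such vectors. Hence the number $\mathcal N$ of pairs of a partition and a rounded vector satisfies

$$\log\mathcal N=O\bigl((r+1)\,\alpha n\log(e/\alpha)\bigr).$$

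Fix one such pair. It remains to take the supremum over the terms $\langle w_i,\Psi(\mathbf x)\rangle$. Applying a 1-Lipschitz map to each coordinate of a set of vectors does not increase its Rademacher average (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). By this fact and the Cauchy–Schwarz inequality, the supremum for the fixed pair has expectation at most

$$\frac1n\sqrt{2Cn}\,\Bigl(\sum_k\|\Psi(\mathbf x_k)\|^2\Bigr)^{1/2}.$$

This supremum changes by at most $4/n$ when one sign changes, so it is sub-Gaussian with variance proxy $4/n$. Maximizing over the $\mathcal N$ pairs therefore adds at most $\sqrt{8\log\mathcal N/n}$ to the expectation. Averaging over the sample gives

$$\rho\le\sqrt2\,\alpha+\sqrt{2C}\,\tau+\sqrt{8\log\mathcal N/n}.$$

Finally, each of the two one-sided suprema changes by at most $2/n$ when one sample changes. By the bounded differences inequality, each exceeds its expectation by more than $\sqrt{2\alpha}$ with probability at most $e^{-\alpha n}$. ■
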